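# Glass transition at finite range in Ising spin glass models with Kac potential on Nishimori line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Okuyama and Ohzeki proved that, on the Nishimori line, the Ising spin glass with a Kac potential has the mean-field free energy when the range diverges with the system size. We keep the range finite. For the Gaussian $p$-spin model on the Nishimori line, with $p\ge3$, dimension $d\ge3$ and a sufficiently large fixed range, we prove that the spin glass order parameter jumps at an inverse temperature $\beta_c$ and that the point-to-set length diverges as $(\beta_c-\beta)^{-1}$. As $\beta\uparrow\beta_c$, the equilibrium relaxation time of the heat-bath dynamics is at most $\exp[C(\beta_c-\beta)^{-(d-1)}]$. If $p$ is also sufficiently large, it is at least $\exp[c(\beta_c-\beta)^{-(d-2)}]$, which in three dimensions is the Vogel–Fulcher form. Both scales are defined by the decay of a correlation to a fixed fraction of its mean-field plateau. Symmetric couplings are not treated.

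## I. Introduction

Kac potentials connect finite-dimensional spin glasses to mean-field theory. The convergence of the free energy as the range diverges was studied in Refs. [3,4]. Mori [2] conjectured that it also holds in the non-additive limit, where the range is proportional to the system size, and Okuyama and Ohzeki [1] proved this on the Nishimori line. More recent work treats non-convex models and large dimension [5], and spin glass order for power-law interactions [6].

Convergence of the free energy does not tell us whether a transition survives at a fixed range. The question is most disputed for $p$-spin interactions with $p\ge3$, whose mean-field solution underlies the random first-order theory of glasses. That theory predicts a jump of the overlap without latent heat, a diverging point-to-set length [9], and an essential singularity of the relaxation time. Droplet and Kac-limit calculations give a length $(T-T_c)^{-1}$ [7]. A wetting argument gives $(T-T_c)^{-2/d}$ and the Vogel–Fulcher law $\log t_{\rm rel}\propto(T-T_c)^{-1}$ [8]. Other work argues that the transition disappears in finite dimensions [10]. Montanari and Semerjian [14] proved inequalities between the length and the time, but these do not show that either diverges, and their lower bound on the time is only linear in the length.

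On the Nishimori line [11], the energy is smooth and the magnetization has the same law as the overlap. The mean-field $p$-spin model has a first-order transition there [12]. Krzakala and Zdeborová [13] observed that equilibrium relaxation on this line is the melting of the ferromagnetic state. They proposed to look for a finite-dimensional glass transition by looking for a first-order transition on the line.

We carry out this proposal for the Gaussian Kac $p$-spin model with $p\ge3$, $d\ge3$ and large fixed range. We prove that the transition exists and is discontinuous (Theorem 8), and that the point-to-set exponent is $1$ (Theorem 9). For large $p$, we prove that the relaxation time diverges exponentially in a power of $(\beta_c-\beta)^{-1}$ (Theorem 11). We know of no earlier proof of such a divergence at positive temperature for a finite-range spin glass.

The closest rigorous methods concern Kac models without disorder [15], or disordered systems whose phases are related by a symmetry [16,17]. Here the disorder is strong and no symmetry exchanges the phases. We use an exponential form of the Gibbs–Bogoliubov inequality on the Nishimori line [19], together with the coarse graining of Refs. [17,18]. The proof is an induction on the system size that starts in the non-additive regime.

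Section II defines the model, and Sec. III develops the coarse graining. Section IV proves the transition, Sec. V treats the length and the time, and Sec. VI discusses what remains open.

## II. Model

Fix $d\ge3$, $p\ge3$ and a nonzero Lipschitz function $\phi\ge0$ on $\mathbb R^d$ that vanishes outside $[-1,1]^d$. For an integer range $R$, put $w(i)=\phi(i/R)/\sum_j\phi(j/R)$. On the discrete torus $\Lambda$ of side $L\ge64R$, the Kac $p$-spin Hamiltonian [4] is
$$
\mathcal H(\sigma)=-\sum_{i_1,\dots,i_p}\sqrt{K_{i_1\dots i_p}}\,J_{i_1\dots i_p}\sigma_{i_1}\cdots\sigma_{i_p},\qquad K_{i_1\dots i_p}=\sum_{k\in\Lambda}w(i_1-k)\cdots w(i_p-k),
$$
with $\sigma_i=\pm1$. On the Nishimori line the couplings are independent, with laws $N(\beta\sqrt{K_{i_1\dots i_p}},1)$. We write $\lambda=\beta^2$ and
$$
P_L(\lambda)=L^{-d}\,\mathbb E\log\sum_\sigma e^{-\beta\mathcal H(\sigma)}-\log2-\frac\lambda2,\qquad \mathcal Q_L(\beta)=L^{-2d}\sum_{i,j}\mathbb E\langle\sigma_i\sigma_j\rangle^2 .
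$$
The limit $P=\lim_LP_L$ exists because the range is finite.

For a cube $B$ of side $l\le L-2R$, the point-to-set overlap is
$$
q_{\rm PS}(l)=l^{-d}\sum_{i\in B}\mathbb E\big\langle\,\langle\sigma_i\mid\sigma_{\Lambda\setminus B}\rangle^2\big\rangle .
$$
By gauge symmetry it equals the mean magnetization of $B$ with plus boundary condition, so it does not depend on $L$.

Let $\sigma(t)$ be the stationary heat-bath dynamics, with rate one at each site. Put $\mathcal C(t)=\lim_L\mathbb E[\sigma_0(0)\sigma_0(t)]$. By gauge symmetry this is the magnetization at time $t$ from the all-plus state, and the limit exists by finite speed of propagation. By reversibility, $\mathcal C$ is nonincreasing. With $q_*$ as in Lemma 1 below, the relaxation time is
$$
t_{\rm rel}=\inf\{t:\mathcal C(t)\le q_*/2\}.
$$

Positive constants $C,c$ may depend on $d,\phi,p$, while $C_0,c_0$ depend only on $d,\phi$. The symbol $o(1)$ denotes a quantity that vanishes as $R\to\infty$, **uniformly in $L$**. The range $R$ is always taken large after the other constants are fixed.

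We next describe mean-field theory. For a polynomial $\zeta$ that is convex and nondecreasing on $[0,1]$, and a standard Gaussian $z$, let
$$
\psi(r)=\mathbb E\log\cosh(r+\sqrt r z)-\frac r2,\qquad \Phi_\zeta(q)=\psi(\zeta'(q))+\frac{\zeta(q)-q\zeta'(q)}2 .
$$
Put $S(u)=\sup_{r\ge0}[ru/2-\psi(r)]$. Since $\psi$ is convex, $\Phi_\zeta(q)=\max_{u\in[0,1]}[\vartheta(u)/2-S(u)]$, where $\vartheta$ is the tangent of $\zeta$ at $q$. Hence
$$
\max_{[0,1]}\Phi_\zeta=\max_{[0,1]}(\zeta/2-S),\tag{1}
$$
with the same maximizers if $\zeta$ is strictly convex. We have $S(u)\ge u^2/4$ and $S(1)=\log2$. The mean-field transition is therefore at
$$
\lambda_0=\min_{0<u\le1}2S(u)/u^p\in[1/2,\,2\log2].
$$
Put $\zeta_0(u)=\lambda_0u^p$ and $U=-\Phi_{\zeta_0}\ge0$.

**Lemma 1.** *The function $U$ vanishes exactly at $0$ and at one point $q_*\in(0,1)$. For $p\ge4$, $1-q_*\le e^{-p/8}$. Let $\vartheta_+$ be the tangent of $\zeta_0$ at $q_*$, let $\vartheta_-=0$, and put $D_\pm=\zeta_0-\vartheta_\pm$ and $\bar q=(1-1/p)q_*$. There is a constant $\kappa\ge1$, independent of $p$, such that*
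$$
D_-\le\kappa U\ \text{ on }[0,\bar q],\qquad D_+\le\kappa U\ \text{ on }[\bar q,1].\tag{2}
$$

*Proof.* Let $g=2\psi'$. Then $1-g(r)=e^{-r/2}\mathbb E\operatorname{sech}(\sqrt rz)$ and $g'(r)=e^{-r/2}\mathbb E\operatorname{sech}^3(\sqrt rz)$. Thus $g''\le-g'/2$ and $e^{-r/2}(1+3r)^{-1/2}\le g'\le1$. With $r=\zeta_0'(u)$, we have $U'(u)=\frac12\zeta_0''(u)(u-g(r))$.

At a positive zero of $U$ we have $u=g(r)$, and the equation $U=0$ becomes $\int_0^1(t-1/p)g'(rt)\,dt=0$. This forces $g'(r)\le(p-1)^{-2}$. Hence $r>1$ if $p=3$, and $r>2$ if $p\ge4$.

For $r>2(p-2)/(p-1)$, the function $v=g-(p-1)rg'$ is strictly increasing. It has the sign of the derivative of $r/(pg^{p-1})$, and $U'$ has the sign of $r/(pg^{p-1})-\lambda_0$. So $U$ has at most one local minimum in this range, and $v>0$ there. This gives the uniqueness of $q_*$ and $U''(q_*)>0$. Near zero, $U\sim\frac{p-1}2\zeta_0$. This proves (2) for each fixed $p$.

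For $p\ge4$, the identity $\zeta_0(q_*)=2S(q_*)$ gives $\zeta_0'(q_*)\ge pq_*/2\ge p/4$, so $1-q_*\le e^{-p/8}$. Now let $p$ be large. On $[\bar q,1]$, $\zeta_0''$ is of order $p^2$ and $u-g(r)$ has derivative at least $1/2$. Hence $D_+\le C_0U$ there.

On $[0,\bar q]$, write $\bar g=r^{-1}\int_0^rg$. Then $U=\frac r2\big(\frac{p-1}pu-\bar g\big)$ and $D_-=ru/p$, so the bracket must be shown to exceed $c_0u/p$. If $r\le u/2$, this follows from $\bar g\le r/2$. Otherwise $x=p(1-u)$ lies in $[1,C_0\log p]$, and the bracket is at least $1-\bar g-(1+x)/p$. The function $1-\bar g$ decreases, and $r(1-\bar g)\to2\log2\ge\lambda_0$. Thus $1-\bar g\ge p^{-1/2}$ if $r\le\sqrt p$. If $r\ge\sqrt p$, the bound $r\le\lambda_0pe^{-x}/u$ gives $1-\bar g\ge0.9e^x/p$. Either bound suffices. ∎

We shall also use $q_*^p\ge c_0$ and the elementary bound $D_+(u)\ge\lambda_0(p-1)q_*^{p-2}(u-q_*)^2$ on $[0,1]$.

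## III. Coarse graining at finite range

### A. Inhomogeneous models and blocks

Let $M_k(\sigma)=\sum_iw(i-k)\sigma_i$ and $Q_k(\sigma^1,\sigma^2)=M_k(\sigma^1\sigma^2)$. Both are $C_0/R$-Lipschitz in $k$. Let $X_k^{(1)},X_k^{(p)}$ be independent centered Gaussian fields with covariances $Q_k$ and $Q_k^p$. We call them the disorder at $k$.

We consider polynomials $\zeta(u)=a_0+a_1u+a_pu^p$ with $a_1,a_p\ge0$ and coefficients bounded by a constant. Put
$$
X_k^\zeta=\sqrt{a_1}X_k^{(1)}+\sqrt{a_p}X_k^{(p)},\qquad H_k^\zeta=X^\zeta_k+\zeta(M_k)-\zeta(1)/2 .
$$
For a family $\zeta=(\zeta_k)$, let $Z(\zeta)=2^{-L^d}\sum_\sigma\exp\sum_kH_k^{\zeta_k}$ and $F(\zeta)=\mathbb E\log Z(\zeta)$. Let $F_A(\zeta)$ be the conditional expectation of $\log Z(\zeta)$ given the disorder in $A$. The constant family $\lambda u^p$ is the model of Sec. II, with $F=L^dP_L(\lambda)$.

Apart from the constant $\frac12\sum_k\zeta_k(0)$, the exponent is $\sum_\alpha(Y_\alpha\sigma_\alpha-x_\alpha/2)$. Here each $\sigma_\alpha$ is a product of spins, and the $Y_\alpha\sim N(x_\alpha,x_\alpha)$ are independent. We use three standard facts [11,19,20].

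- **(N1)** With the constant dropped, $\mathbb Ef=\mathbb E_0[Zf]$ for gauge-invariant $f$, where $\mathbb E_0$ refers to centered couplings. After a gauge transformation by a uniform $\sigma^0$, the Gibbs measure is the posterior law of $\sigma^0$. In particular, if $\sigma$ is a Gibbs sample, then $(Y_\alpha\sigma_\alpha)$ has the law of $(Y_\alpha)$.
- **(N2)** The derivative of $F$ in a direction $(v_k)$ is $\frac12\sum_k\mathbb E\langle v_k(Q_k)\rangle=\frac12\sum_k\mathbb E\langle v_k(M_k)\rangle$. The first form holds for any prior law of $\sigma^0$.
- **(N3)** $\partial_{x_\alpha}\partial_{x_{\alpha'}}F=\frac12\mathbb E(\langle\sigma_\alpha\sigma_{\alpha'}\rangle-\langle\sigma_\alpha\rangle\langle\sigma_{\alpha'}\rangle)^2$. This matrix is positive semidefinite with nonnegative entries, also when some spins are fixed to plus. All averaged correlations increase with the $x_\alpha$.

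Let $n$ be the power of two with $2R\le L/n<4R$. Divide $\Lambda$ into $n^d$ rectangular *blocks* with sides in $[2R,4R]$, and put $N=R^d$. For a set $A$ of blocks, $|A|$ counts blocks and $\operatorname{vol}A$ counts sites. Distance and connectivity of blocks refer to the maximum norm. We write $A^{[j]}$ for the $j$-neighborhood of $A$, and $\partial A=A^{[1]}\setminus A$.

Suppose the coefficients of a family $(\lambda_ku^p)$, bounded away from zero, change by at most $\epsilon$. The Gaussian maximal inequality gives
$$
\mathbb E\sum_{\text{blocks }x}\max_\sigma\Big|\text{change of }\sum_{k\in x}H_k\Big|\le C\epsilon L^d.\tag{3}
$$

Divide each block into cells of side about $\sqrt R$. Let $m_k$ be the value of $M$ at a fixed site of the cell of $k$, rounded to a multiple of $1/R$. Then $m_k=M_k+o(1)$, and the restriction of $m$ to a block takes $e^{o(1)N}$ values.

We shall evaluate random families $(T_v)$ at a random index $W$ with Shannon entropy $\mathsf H(W)$. Whatever the joint law [21],
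$$
\begin{aligned}
\mathbb Ee^{T_v}\le1\ \ \forall v&\ \Longrightarrow\ \mathbb ET_W\le\mathsf H(W),\\
\mathbb Ee^{uT_v}\le e^{u^2b_v/2}\ \ \forall u,v&\ \Longrightarrow\ \mathbb ET_W\le\sqrt{2\,\mathbb Eb_W\,\mathsf H(W)}.
\end{aligned}\tag{4}
$$
The first line is Jensen's inequality for $\sum_v\mathbb P(W=v)e^{T_v}$. The second follows by optimizing $u$.

### B. Gluing and cutting

The first lemma is an exponential Gibbs–Bogoliubov inequality.

**Lemma 2.** *Let $A,\Gamma$ be disjoint sets of blocks. Suppose that $\tilde\zeta_k=\zeta_k$ off $\Gamma$, and that $\tilde\zeta_k\le\zeta_k+a$ on $[0,1]$ for $k\in\Gamma$. Then*
$$
\log\mathbb E\exp[F_A(\tilde\zeta)-F_A(\zeta)]\le(a/2+o(1))\operatorname{vol}\Gamma .
$$

*Proof.* For a prior $\mu$ of $\sigma^0$, let $\pi_\mu$ be the law of the couplings outside $A$, and let $\pi_0$ be the centered law. The corresponding free energy is $F^\mu(\zeta)=\mathrm{KL}(\pi_\mu\|\pi_0)+\frac12\sum_{k\notin A}\zeta_k(0)$. By (N2), its derivative along the segment from $\zeta$ to $\tilde\zeta$ is at most $\sum_{k\in\Gamma}(a/2+C\,\mathbb E\langle(Q_k)_-\rangle)$.

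We remove the negative part by the pinning lemma [22]. Reveal $\sigma^0$ at a uniform number, less than $T$, of sites drawn independently from $w(\cdot-k)$. The lemma states that the conditional mutual information of two spins drawn from $w(\cdot-k)$ is then at most $(\log2)/T$ on average. By Pinsker's inequality, the mean thermal variance of $Q_k$ is at most $CT^{-1/2}$. Also $\langle Q_k\rangle\ge0$.

Do this at each point of an $\eta R$-net of $\Gamma$, with $T=T(\eta)$. Then $\mathbb E\langle(Q_k)_-\rangle\le C\eta$ throughout $\Gamma$, and the free energies change by at most $C_\eta|\Gamma|$. Letting $\eta\to0$ slowly, we get, uniformly in $\mu$,
$$
F^\mu(\tilde\zeta)-F^\mu(\zeta)\le b:=(a/2+o(1))\operatorname{vol}\Gamma .
$$

Now fix the gauge-transformed couplings in $A$, and let $\nu$ be the posterior given them. The difference $F_A(\tilde\zeta)-F_A(\zeta)$ is a function $f(\sigma^0)$. For every $\mu$, data processing gives
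$$
\mu(f)=F^\mu(\tilde\zeta)-F^\mu(\zeta)-\mathrm{KL}(\tilde\pi_\mu\|\tilde\pi_\nu)+\mathrm{KL}(\pi_\mu\|\pi_\nu)\le b+\mathrm{KL}(\mu\|\nu).
$$
The choice $\mu\propto e^f\nu$ yields $\nu(e^f)\le e^b$. ∎

For the opposite direction, we localize the constrained Guerra bound of Ref. [23]. A *trial state* is a law of $\sigma$ that may depend arbitrarily on the disorder. Its *cost* $\mathcal D$ is its expected relative entropy with respect to the Gibbs measure. Under a trial state, $\mathbb E$ also averages over $\sigma$.

**Lemma 3.** *Take a constant family $\zeta$ and a trial state of cost $\mathcal D$. Let $W(\sigma)$ determine a set of blocks $\Gamma$. Let $(W,m|_\Gamma)$ determine affine polynomials $\hat\zeta_k$, $k\in\Gamma$, with $\hat\zeta_k\le\zeta+a$ on $[0,1]$. Put $\hat\zeta_k=\zeta$ off $\Gamma$, and $v=\mathbb E\operatorname{vol}\Gamma$. Then*
$$
F(\zeta)-\mathcal D\le\mathbb E\Big[F_{\Gamma^c}(\hat\zeta)+\sum_{k\in\Gamma}\big(\zeta(m_k)-\hat\zeta_k(|m_k|)\big)\Big]+\Big(\frac a2+o(1)\Big)v+C\mathsf H(W)+C\sqrt{v\,\mathsf H(W)} .
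$$

*Proof.* Include $m|_\Gamma$ in $W$. This adds $o(1)v$ to the entropy. Let $Z_W$ be the partition function restricted to a value of $W$. Data processing gives $F-\mathcal D\le\mathbb E\log Z_W+\mathsf H(W)$. By Gaussian concentration and (4), we may replace $\log Z_W$ by its average over the disorder in $\Gamma$, with error $C\sqrt{v\mathsf H(W)}$.

Fix a value of $W$ and the disorder outside $\Gamma$. Let $\epsilon_k=\pm1$ be a sign of $m_k$. For $k\in\Gamma$, interpolate from $X_k^\zeta-\zeta(1)/2$ to an independent copy of $\epsilon_kX_k^{\hat\zeta_k}-\hat\zeta_k(1)/2$. By Gaussian integration by parts, the restricted free energy has derivative
$$
\frac12\sum_{k\in\Gamma}\mathbb E\langle(\zeta-\hat\zeta_k)(Q_k)\rangle\ge-\sum_{k\in\Gamma}\big(a/2+C\,\mathbb E\langle(Q_k)_-\rangle\big).
$$

We use Talagrand's positivity principle [24]. For each $\eta>0$ there is a random perturbation on the unit sphere, conditionally centered Gaussian with variance at most $C_\eta$, with the following property. For every reference measure in every dimension, two samples of the perturbed measure have scalar product below $-\eta$ with mean probability at most $\eta$. Apply independent copies of it to the unit vectors $(\sqrt{w(i-k)}\,\sigma_i)_i$, for $k$ in an $\eta R$-net of $\Gamma$. As in Lemma 2, the total error is $o(1)\operatorname{vol}\Gamma$.

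On the restricted set,
$$
\zeta(M_k)=\hat\zeta_k(\epsilon_kM_k)+\zeta(m_k)-\hat\zeta_k(|m_k|)+o(1).
$$
Dropping the restriction leaves the partition function $Z^\epsilon$ of the family $\hat\zeta$, with the couplings at each $k\in\Gamma$ multiplied by $\epsilon_k$. By (N1), $\mathbb E[Z^\epsilon/Z(\hat\zeta)]=1$. Jensen's inequality and (4) let us remove the signs at the price $\mathsf H(W)$. ∎

We record some consequences. If every $\hat\zeta_k$ is the tangent of $\zeta$ at some $q_k$, the spins are independent. Convexity of $\psi$ gives
$$
F(\hat\zeta)=\sum_i\psi\Big(\sum_kw(i-k)\zeta'(q_k)\Big)+\frac12\sum_k\hat\zeta_k(0)\le\sum_k\Phi_\zeta(q_k),\tag{5}
$$
with equality for constant $q_k$. Apply Lemma 2 with the tangent at a maximizer, and Lemma 3 with $\Gamma=\Lambda$ and $q_k=|m_k|$. We obtain $L^{-d}F(\zeta)=\max\Phi_\zeta+o(1)$ and, for every trial state,
$$
L^{-d}\,\mathbb E\sum_k\big[\max\Phi_\zeta-\Phi_\zeta(|M_k|)+\zeta(|M_k|)-\zeta(M_k)\big]\le L^{-d}\mathcal D+o(1).\tag{6}
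$$
If $\Gamma$ is deterministic and $\hat\zeta_k=\vartheta$ on $\Gamma$, Lemma 3 gives
$$
F(\zeta)\le F(\hat\zeta)+\Big(\mathbb E\langle(\zeta-\vartheta)(|M_0|)\rangle+\tfrac12\max_{[0,1]}(\vartheta-\zeta)+o(1)\Big)\operatorname{vol}\Gamma .\tag{7}
$$

Finally, define the free energies of a region in the two phases by
$$
G^\pm_\zeta(A)=F_A(\zeta\text{ on }A,\ \vartheta_\pm\text{ off }A).
$$
We write $G_\lambda^\pm$ when $\zeta=\lambda u^p$. Note that $F(\vartheta_\pm)=0$. If a family equals $\zeta$ on $A$ and $\vartheta_\pm$ on $\partial A$, the spins that enter the terms of $A$ decouple from all others. Replacing $\zeta$ by $\vartheta_\pm$ on $A$ then lowers the conditional free energy by exactly $G_\zeta^\pm(A)$. We call this *factorization*.

### C. Disorder in a random region

The next lemma is where $d\ge3$ is needed. It follows the chaining of Refs. [17,18,21], with a conditional expectation in place of a spin-flip symmetry.

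**Lemma 4.** *Let $s\le n/4$ be a power of two. Let $\Gamma$ be a random set of blocks whose components have diameter at least $s$. Let $A$ be a random union of components of $\Gamma^c$. Both may depend on the disorder. Put*
$$
\gamma=\mathbb E|\Gamma|,\qquad\rho=\gamma/n^d,\qquad\Xi=1+s^{-1/(2d)}\log(e/\rho).
$$
*For a constant family $\zeta$, put $\Delta(A)=F_A(\zeta)-F(\zeta)$. Then*
$$
\mathsf H(\Gamma)\le C\Xi\gamma,\qquad\mathsf H(A)\le C\Xi\gamma+\log2,\qquad\mathbb E\Delta(A)\le C\sqrt{N\Xi}\,\gamma+CL^{d/2}.
$$

*Proof.* For fixed $A,A'$, condition on the disorder in $A\cap A'$. Then $\Delta(A)-\Delta(A\cap A')$ is centered and Lipschitz in the disorder in $A\setminus A'$. Hence $\Delta(A)-\Delta(A')$ is subgaussian with variance $CN|A\triangle A'|$.

For dyadic $r\le n$, let $A_r$ be the union of the dyadic cubes of $r^d$ blocks that are more than half filled by $A$. If two face-adjacent cubes disagree, the discrete isoperimetric inequality puts at least $cr^{d-1}$ blocks of $\Gamma$ in their union. So there are at most $C|\Gamma|r^{1-d}$ disagreeing pairs. The sets $A_r$ and $A_{2r}$ differ only in cubes that contain such a pair, and so $|A_r\triangle A_{2r}|\le Cr|\Gamma|$.

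For random sets $S\subset T$ with $\mathbb E|S|\le b$, concavity gives $\mathsf H(S\mid T)\le b\log(e+e\,\mathbb E|T|/b)$. Let $V_t$ be the set of dyadic $t$-cubes that meet $\Gamma$. For $t\le s$, connectivity gives $|V_t|\le C|\Gamma|/t$. Describing $V_s$ first and then refining it, we get
$$
\mathsf H(V_t)\le C\gamma\,[\,t^{-1}+s^{-1}\log(e/\rho)\,].
$$
The case $t=1$ bounds $\mathsf H(\Gamma)$.

The set $A_r$ is determined by its disagreeing pairs and one bit. If $r^d\le s$, then $V_{r^d}$ confines these pairs to $Cr^{d^2}|\Gamma|$ positions. Their entropy is thus at most $C\gamma[r^{1-d}\log2r+s^{-1}\log(e/\rho)]$. If $r^d>s$, we use the direct bound $C\gamma r^{1-d}\log(e/\rho)$. Since $d\ge3$, both cases give
$$
\mathsf H(A_r)\le\log2+C\gamma\,\Xi\,r^{-3/2}.
$$
By (4), $\mathbb E[\Delta(A_r)-\Delta(A_{2r})]\le C\sqrt{N\Xi}\,\gamma r^{-1/4}+C\sqrt{Nr\gamma}$. Sum over $r$, using $\sqrt{n\gamma}\le n+\gamma$ and $\mathbb E\Delta(A_n)\le CL^{d/2}$. ∎

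## IV. Discontinuous transition

### A. Results

Put $e_*=q_*^p/2$, and let
$$
\alpha^2=R^{-1}+\sup_{L,\ \lambda\le2\lambda_0}\big|P_L(\lambda)-\max\Phi_{\lambda u^p}\big|=o(1).
$$
The mean-field pressure vanishes for $\lambda\le\lambda_0$, and is at least $e_*(\lambda-\lambda_0)$ above. By convexity, there is $\lambda_L=\lambda_0+O(\alpha^2)$ with $P_L'(\lambda_L)=e_*/2$. Put $h_L=\alpha R/L$. For a small constant $\delta>0$, to be fixed in the proof of Lemma 6, consider the hypothesis
$$
P_L'(\lambda_L-h_L)\le\delta,\qquad P_L'(\lambda_L+h_L)\ge e_*-\delta.\tag{$\mathrm H_L$}
$$

The first lemma shows that neither phase gains free energy from the shape of a region.

**Lemma 5.** *For $\lambda=\lambda_0+o(1)$, uniformly over deterministic sets of blocks $A$,*
$$
\mathbb EG_\lambda^\pm(A)\le P_L(\lambda)\operatorname{vol}A+o(1)\operatorname{vol}\partial A .
$$

Divide the sites into the three classes $m_k>\bar q$, $|m_k|\le\bar q$ and $m_k<-\bar q$. Let $\chi(\sigma)$ be the fraction of sites outside the largest class. The second lemma gives a surface tension.

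**Lemma 6.** *Assume $(\mathrm H_L)$. With $\tau=c_0p^{-d-1}$, every trial state at $\lambda_L$ satisfies*
$$
\tau\,\mathbb E\chi^{(d-1)/d}\le\frac{\mathcal D}{RL^{d-1}}+o(1).
$$

The third lemma closes the induction.

**Lemma 7.** *The hypothesis $(\mathrm H_L)$ holds for all $L\ge64R$, even with $o(1)$ in place of $\delta$. There is $\lambda_c=\beta_c^2$ such that $|\lambda_L-\lambda_c|=o(1)R/L$.*

**Theorem 8.** *Let $d\ge3$, $p\ge3$ and $\eta>0$. For every sufficiently large fixed $R$, we have $|\lambda_c-\lambda_0|\le\eta$ and*
$$
P'(\lambda_c-)\le\eta,\qquad P'(\lambda_c+)\ge q_*^p/2-\eta .
$$
*Moreover, $\limsup_L\mathcal Q_L\le\eta$ for $\beta<\beta_c$, and $\liminf_L\mathcal Q_L\ge q_*^2-\eta$ for $\beta>\beta_c$.*

Before the proofs, we note a consequence of (N2) and (6). For $\lambda=\lambda_0+o(1)$, $|M_0|$ is within $o(1)$ of $\{0,q_*\}$ in probability, and
$$
P_L'(\lambda)=e_*\,\mathbb P(|M_0|>\bar q)+o(1).\tag{8}
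$$

The theorem follows from the lemmas. The bounds on $P'$ come from Lemma 7 and convexity. By (N1), $\mathcal Q_L=\mathbb E\langle(L^{-d}\sum_kM_k)^2\rangle$, and by (N3) it increases with $\lambda$. At $\lambda_L-h_L$ it is $o(1)$, by (8). At $\lambda_L+h_L$, the Gibbs measure is a trial state for $\lambda_L$ of cost $o(1)RL^{d-1}$, by (3). Lemma 6 and (8) then give $\mathcal Q_L=q_*^2+o(1)$.

### B. Proof of Lemma 5

Fix the sign, and drop it from $G$ and $\vartheta$. Call $\zeta,\tilde\zeta$ *comparable* if the two nonconstant coefficients of $\zeta-\tilde\zeta$ are both nonnegative or both nonpositive. By (N3), the function $f(S)=F(\zeta\text{ on }S,\ \tilde\zeta\text{ off }S)$ is then supermodular in the set of sites $S$.

Order the sites. Supermodularity gives $f(S)-f(\emptyset)\le\sum_{k\in S}[f(\{j\le k\})-f(\{j<k\})]$. Averaging over translates of $S$, we get
$$
f(A)-F(\tilde\zeta)\le L^{-d}\operatorname{vol}A\,[F(\zeta)-F(\tilde\zeta)].
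$$
Put $A'=(A^{[1]})^c$. By Lemma 2 and factorization,
$$
\mathbb EG_\zeta(A)+\mathbb EG_{\tilde\zeta}(A')\le f(A)+\big(\tfrac12\max(\vartheta-\tilde\zeta)+o(1)\big)\operatorname{vol}\partial A .
$$
Bound $F(\tilde\zeta)$ by (7) with $\Gamma=\partial A$, and use (6). The quantity $\mathcal E(\zeta)=\mathbb EG_\zeta(A)-L^{-d}F(\zeta)\operatorname{vol}A$ then satisfies, for each fixed $\tilde\zeta$,
$$
\mathcal E(\zeta)\le\mathcal E(\tilde\zeta)+(r(\tilde\zeta)+o(1))\operatorname{vol}\partial A,\qquad r(\tilde\zeta)=\max_{[0,1]}(\vartheta-\tilde\zeta)+\max_{\operatorname{argmax}\Phi_{\tilde\zeta}}(\tilde\zeta-\vartheta).
$$
Since $\mathcal E(\vartheta)=0$, it suffices to join $\lambda u^p$ to $\vartheta$ by a fixed finite chain of comparable steps with arbitrarily small $\sum r$. For the minus sign, a single step works.

For the plus sign, (1) shows that every maximizer $u$ of $\Phi_{\tilde\zeta}$, for strictly convex $\tilde\zeta$, satisfies
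$$
(\tilde\zeta-\zeta_0)(u)\ge(\tilde\zeta-\zeta_0)(q_*).\tag{9}
$$
First step to $(1+\eta)\zeta_0+\eta\vartheta$. By (9), its maximizers are at least $q_*$. They therefore tend to $q_*$ as $\eta\to0$, and $r\to0$.

Next put $\zeta^t=\vartheta+tD_+$ and step to $\zeta^{1-\eta}$. Descend to $\zeta^0=\vartheta$ by steps of size $\epsilon$ of the form
$$
\zeta^t\ \to\ \zeta^t+\epsilon\vartheta\ \to\ \zeta^{t-\epsilon}.
$$
By (9), $r(\zeta^t)=0$. For $\zeta^t+\epsilon\vartheta$, (9) and the bound $D_+(u)\ge c(u-q_*)^2$ place the maximizers within $C\epsilon/\eta$ of $q_*$. Hence $r\le C\epsilon^2(\eta^{-2}+t^{-1})$. The sum over the steps is at most $C\epsilon(\eta^{-2}+\log(1/\epsilon))$. Let $\epsilon\to0$ and then $\eta\to0$. ∎

### C. Proof of Lemma 6

We may assume $\mathcal D\le RL^{d-1}$, since otherwise the claim is trivial.

**Step 1: the free energy of a region.** Put $\lambda_\pm=\lambda_L\pm h_L$, and fix $A$. In the family $\lambda_\pm u^p$, place $\vartheta_\pm$ on $\partial A$, and call the result $\hat\zeta$. By factorization, $F_A(\hat\zeta)-F(\hat\zeta)=G^\pm_{\lambda_\pm}(A)-\mathbb EG^\pm_{\lambda_\pm}(A)$. By $(\mathrm H_L)$, (7) and (8),
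$$
F(\lambda_\pm u^p)-F(\hat\zeta)\le(C\delta+o(1))\operatorname{vol}\partial A .
$$
Lemmas 2 and 5 now give
$$
G^\pm_{\lambda_\pm}(A)\le P_L(\lambda_\pm)\operatorname{vol}A+\Delta_\pm(A)+T^\pm_A+(C\delta+o(1))\operatorname{vol}\partial A,\qquad\mathbb Ee^{T_A^\pm}\le1.\tag{10}
$$
Here $\Delta_\pm$ is the quantity of Lemma 4 at $\lambda_\pm$.

**Step 2: contours.** Let $\omega_k=+1$ if $|m_k|>\bar q$, and $\omega_k=-1$ otherwise. Write $U(S)=\sum_{k\in S}U(|m_k|)$. Let $I$ be the set of blocks $x$ such that $\omega$ is not constant on $x^{[1]}$.

For $x\in I$, slow variation gives $c_0(R/p)^d$ sites of $x^{[1]}$ at which $|m_k|$ is within $q_*/(2p)$ of $\bar q$. At these sites $U\ge c_0/p$, by (2). Thus
$$
U(S^{[1]})\ge c_0p^{-d-1}N|S|\qquad(S\subset I).\tag{11}
$$
The components of $I$ are called *contours*. Each has diameter at least one. For dyadic $s\le n/4$, let $I_s$ be the union of the contours of diameter at least $s$.

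Call a bond *broken* if $\omega$ changes across it. Each plaquette has an even number of broken bonds, all in the same contour. For a contour $\mathcal K$ of diameter less than $s$, there is therefore a function $f_{\mathcal K}:\Lambda\to\{\pm1\}$ that changes exactly across the broken bonds of $\mathcal K$. It equals $1$ outside a cube of $s^d$ blocks, and it is constant on $x^{[1]}$ for every $x\notin\mathcal K$.

**Step 3: the set to be cut.** Let $\Gamma_0=I_s^{[1]}$. Let $\Gamma_{j+1}$ be the union of $\Gamma_j^{[1]}$ and the $1$-neighborhoods of all contours that meet it. Put $\theta=1/(2\kappa)$. Stop at the first $j$ with
$$
U(\Gamma_{j+1})\le(1+\theta)U(\Gamma_j),
$$
and put $\Gamma=\Gamma_{j+1}$. Each component of $\Gamma$ has diameter at least $s$. For $i\le j+1$, we have $U(\Gamma_i)\le(1+\theta)^{i-j}U(\Gamma_j)$ and $(I\cap\Gamma_i)^{[1]}\subset\Gamma_i$. Also $\Gamma\subset\bigcup_{i\le j+1}(I\cap\Gamma_i)^{[j+2-i]}$. Summing (11) over $i$, exponential decay beats polynomial growth, and we get
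$$
U(\Gamma_j)\ge2\tau_1N|\Gamma|,\qquad\tau_1=c_0p^{-d-1}.\tag{12}
$$

Let $\tilde\omega=\omega\prod_{\mathcal K}f_{\mathcal K}$, where the product runs over contours disjoint from $\Gamma$. Each such $f_{\mathcal K}$ is constant on every component of $\Gamma$. No component fits in a cube of $s^d$ blocks, so this constant is $1$. Hence $\tilde\omega=\omega$ on $\Gamma$. Moreover, $\tilde\omega$ is constant on $x^{[1]}$ for $x\notin\Gamma$. Let $A^\pm$ be the parts of $\Gamma^c$ where $\tilde\omega=\pm1$. Then $\partial A^\pm\subset\Gamma\setminus\Gamma_j$, and $\omega=\pm1$ there.

**Step 4: the Peierls estimate.** Apply Lemma 3 at $\lambda_L$ with $W=(\Gamma,\Gamma_j)$. On $\Gamma_j$, take the tangent of $\zeta_0$ at $|m_k|$. On $\Gamma\setminus\Gamma_j$, take $\vartheta_{\omega_k}$. Factorization and (5) give
$$
F_{\Gamma^c}(\hat\zeta)\le G^+_{\lambda_L}(A^+)+G^-_{\lambda_L}(A^-)-U(\Gamma_j).
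$$
By (2) and the stopping rule, the sum over $k$ in Lemma 3 is at most $U(\Gamma_j)/2+o(1)N|\Gamma|$.

By (3), replacing $\lambda_L$ by $\lambda_\pm$ in $G^\pm$ and $P_L$ costs $o(1)RL^{d-1}$. We then insert (10) and use (4), (12) and Lemma 4. The volume terms cancel, except for $P_L(\lambda_L)\operatorname{vol}\Gamma=o(1)N|\Gamma|$. With $\gamma=\mathbb E|\Gamma|$, we obtain
$$
\tau_1N\gamma\le\mathcal D+(C\delta+o(1))N\gamma+C\big(\Xi+\sqrt{N\Xi}\big)\gamma+o(1)RL^{d-1}.
$$
Fix $\delta$ so that $C\delta\le\tau_1/4$. Either $\Xi\ge cN$, or all the terms proportional to $\gamma$ on the right can be absorbed into half of the left side. In both cases,
$$
\mathbb E|I_s|\le\gamma\le\frac{2\mathcal D}{\tau_1N}+o(1)n^{d-1}+n^d\exp\big(-cNs^{1/(2d)}\big).\tag{13}
$$

**Step 5: isoperimetry.** Each of the two sign functions that compare $m_k$ with $\bar q$ and with $-\bar q$ changes only across broken bonds. We can therefore erase its small contours as in Step 2. Erasing a contour $\mathcal K$ of diameter less than $2s'$ affects at most $C_0s'|\mathcal K|$ blocks, because each affected block is joined to $\mathcal K$ by an axis-parallel segment of length at most $2s'$. The isoperimetric inequality on the torus, applied to what remains, gives
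$$
\chi^{(d-1)/d}\le C_0n^{1-d}|I_s|+\Big(C_0n^{-d}\sum_{\text{dyadic }s'<s}s'|I_{s'}|\Big)^{(d-1)/d}.
$$
Take $s$ to be the largest power of two not exceeding $\max(1,n/R)$. By (13), the last term has expectation $o(1)$. The first has expectation at most $C_0\mathcal D/(\tau_1RL^{d-1})+o(1)$. ∎

### D. Proof of Lemma 7

**Initial size.** For $L=64R$ we have $h_L=\alpha/64\gg\alpha^2$. So $(\mathrm H_L)$ follows from the mean-field limit and convexity. This is the non-additive regime.

**Improvement.** Assume $(\mathrm H_L)$, and let $O=\frac12L^{-d}\sum_kM_k^p$. At $\lambda_L$, Lemma 6, (6) and (8) show that $O=e_*+o(1)$ and $O=o(1)$ each have probability $1/2-o(1)$.

Let $\lambda_L=\beta^2$ and $\lambda'=\beta'^2=\lambda_L\pm h_L/8$. Apply (N1) at $\lambda'$ to the ratio of the partition functions at inverse temperatures $\beta$ and $\beta'$. This gives
$$
\mathbb E\Big[\frac{Z(\lambda_Lu^p)}{Z(\lambda'u^p)}\big\langle e^{2\beta(\beta'-\beta)L^dO}\big\rangle_{\lambda_L}\Big]=1 .
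$$
By Markov's inequality and Gaussian concentration, with probability at least $9/10$,
$$
2\beta(\beta'-\beta)O\le P_L(\lambda')-P_L(\lambda_L)+CL^{-d/2}.
$$
Both typical values of $O$ can be inserted here. Since $L^{-d/2}/h_L=o(1)$, convexity gives
$$
P_L'(\lambda_L-h_L/8)=o(1),\qquad P_L'(\lambda_L+h_L/8)\ge e_*-o(1).\tag{14}
$$

**From $L$ to $L+1$.** View the smaller torus as a cube inside the larger one. The weights $w(\cdot-k)$ differ only for the $CRL^{d-1}$ sites $k$ near the faces. They differ there by at most $C/R$ in $\ell^1$ norm. There are also $CL^{d-1}$ new sites. The means and covariances of the two Hamiltonians thus differ by at most $CL^{d-1}$, and Gaussian interpolation gives
$$
|P_{L+1}-P_L|\le C/L,
$$
with $C$ independent of $R$.

Since $Lh_L\ge\sqrt R$, convexity transfers (14) to $P'_{L+1}$ at the points $\lambda_L\pm h_L/4$. Thus $|\lambda_{L+1}-\lambda_L|\le h_L/4$, and $(\mathrm H_{L+1})$ follows. Errors do not accumulate, because each step uses only the fixed tolerance $\delta$.

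**Convergence.** Let $A$ consist of all blocks outside the $d$ coordinate hyperplanes of blocks. For $\lambda=\lambda_0+o(1)$, we claim that
$$
L^dP_L(\lambda)=\max_\pm\mathbb EG_\lambda^\pm(A)+o(1)RL^{d-1}.
$$
The lower bound is Lemma 2. For $|\lambda-\lambda_L|\ge h_L$, the upper bound follows from (7), (8) and (14). It extends to the remaining $\lambda$ by (3).

The same argument on the doubled torus, with $2^d$ copies of $A$, gives $|P_{2L}-P_L|=o(1)R/L$. By (14), $|\lambda_{2L}-\lambda_L|=o(1)R/L$. So $\lambda_{2^jL}$ converges to a point where $P'$ jumps from $o(1)$ to at least $e_*-o(1)$. A convex function has only one such point. Summing over $j$ proves the claim. ∎

## V. Length and time scales

### A. Results

**Theorem 9.** *Let $d\ge3$, $p\ge3$, and let $R$ be sufficiently large. For $\beta_c/2\le\beta<\beta_c$,*
$$
q_{\rm PS}(l)\ge\tfrac34q_*\quad\text{if }\ CR\le l\le\frac{cR}{\beta_c-\beta},\qquad\qquad q_{\rm PS}(l)\le\tfrac14q_*\quad\text{if }\ l\ge\frac{CR}{\beta_c-\beta}.
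$$

For the dynamics, we construct a metastable state below the transition. Let $a=(c_1\tau)^d$, where $c_1$ is small and depends only on $d,\phi$. Let $l=2Rm$, where $m$ now denotes a power of two with
$$
c_2\le m(\lambda_c-\lambda)\le2c_2 .
$$
The constant $c_2$ is small and depends on $d,\phi,p$. Put $\mathcal A=Rl^{d-1}$.

Tile a torus whose side is a large multiple of $l$ by cubes $B$ of side $l$, and these by blocks of side $2R$. Call a block *dirty* if more than a fraction $a^2/p$ of its spins are minus. Let $\mathcal N_S$ be the number of dirty blocks in $S$, divided by $m^d$. Let $\mu^V$ be the Gibbs measure multiplied by $e^{-V}$ and normalized, where
$$
V(\sigma)=a^{-2}\mathcal A\sum_B(\mathcal N_B-a)_+ .
$$
The next lemma says that this penalty is almost never felt.

**Lemma 10.** *Let $p\ge p_0(d,\phi)$, let $R$ be sufficiently large, and let $0<\lambda_c-\lambda\le c$. Then every cube $B$ satisfies*
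$$
\mathbb E\,\mu^V(\mathcal N_B\ge a/2)\le\varepsilon:=\exp(-cR^2l^{d-2}).
$$

**Theorem 11.** *Let $d\ge3$, $p\ge3$, and let $R$ be sufficiently large and fixed. For $\beta_c/2\le\beta<\beta_c$,*
$$
t_{\rm rel}\le\exp\big[CR^d(\beta_c-\beta)^{-(d-1)}\big].
$$
*If also $p\ge p_0(d,\phi)$ and $\beta_c-\beta\le c$, then*
$$
t_{\rm rel}\ge\exp\big[cR^d(\beta_c-\beta)^{-(d-2)}\big].
$$

### B. Proof of Theorem 9

**Large cubes.** Take $L=l+2R$, and restrict to configurations that are plus outside $B$. By (N1), the mean of $-\log$ of the probability of this event is an entropy. It is therefore at most $CRL^{d-1}$. This bounds both the change in the free energy and the cost of the conditioned measure.

The restricted free energy is convex in $\lambda$, by (N3). Comparing its values at $\lambda$ and $\lambda_c$ and using Lemma 7, we get
$$
\frac1{2L^d}\sum_k\mathbb E\langle M_k^p\rangle^+\le o(1)+\frac{CR}{L(\lambda_c-\lambda)} .
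$$
By (6), the same bound holds for $|M_k|^p$. Jensen's inequality gives the upper bound on $q_{\rm PS}$.

**Small cubes.** Take $L=2l$ and a small constant $\eta$, and suppose $\lambda_c-\lambda\le\eta^2R/L$. Use the coefficient $\lambda$ at the sites within distance $R$ of $B$. Use $\lambda_L+\epsilon$ at the other sites, whose number is $v\ge L^d/2$. Call the free energy $f(\epsilon)$.

By (3) and Lemma 7, $f(0)\le L^dP_L(\lambda_L)+C\eta^2RL^{d-1}$. By joint convexity at the constant family $\lambda_L+h_L$, for $\epsilon=\eta R/L$,
$$
f(\epsilon)\ge L^dP_L(\lambda_L)+e_*\epsilon v-C\eta^2RL^{d-1}.
$$
Hence $f'(\epsilon)\ge(e_*-C\eta)v$.

The Gibbs measure of this system is a trial state at $\lambda_L$ of cost at most $C\eta RL^{d-1}$. By Lemma 6 and (6), there is a random value $\mathsf m\in\{0,\pm q_*\}$ such that $\mathbb E L^{-d}\sum_k|M_k-\mathsf m|$ is small, for small $\eta$ and large $R$. The bound on $f'$ shows that $|\mathsf m|=q_*$ with probability close to one. Let $\varphi(\sigma)$ be the sign of $\sum_{i\notin B}\sigma_i$. For small $\eta$ and large $l/R$, we conclude that
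$$
l^{-d}\sum_{i\in B}\mathbb E\langle\sigma_i\varphi(\sigma)\rangle\ge\tfrac34q_* .
$$
Finally, (N1) and the Cauchy–Schwarz inequality give
$$
\mathbb E\langle\sigma_i\varphi(\sigma)\rangle=\mathbb E\langle\sigma_i^1\sigma_i^2\varphi(\sigma^1\sigma^2)\rangle\le\mathbb E\big\langle\langle\sigma_i\mid\sigma_{\Lambda\setminus B}\rangle^2\big\rangle .
$$
By (N1), the right side depends only on the coefficients near $B$. Its average over $i$ is $q_{\rm PS}(l)$. ∎

### C. Proof of Lemma 10

For $1\le j\le m$, let $S_j$ be the shell of blocks at distance $j$ from $B$. No interaction joins the inside of $S_j$ to its outside. Let $\mathbb T$ be a torus of side $4l$ that carries the same disorder near these shells, and let $\mu_{\mathbb T}$ be its Gibbs measure.

Below, "typically" means outside a set of disorders of probability $\exp(-cR^2l^{d-2})$. Union bounds over $j$ are absorbed in $c$.

**Step 1: setting a shell to plus.** Setting a block $x$ to plus changes the exponent $\sum_kH_k$ by a Gaussian variable that depends on $C_0N$ spins. Its maximal absolute value $Y_x$ has mean at most $C_0N$.

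If $x$ has $n_-$ minus spins, the change has mean at most $2\lambda pn_-$ in absolute value, and variance at most $4\lambda pn_-$. So its maximum $Y'_x$ over configurations in which $x$ is not dirty has mean at most $C_0aN$.

Both maxima are $C\sqrt N$-Lipschitz in the nearby disorder. The sum over $x\in S_j$ of their deviations from the mean is therefore typically at most $a\mathcal A$.

Consider the configurations with at most $um^{d-1}$ dirty blocks in $S_j$. Setting $S_j$ to plus is at most $e^{C_0(u+a)\mathcal A}$-to-one on them, and it does not increase $V$. Thus, typically:

(S) *The total weight of any set of such configurations is at most $e^{C_0(u+a)\mathcal A}$ times the weight of its image. This holds for both $\mu^V$ and $\mu_{\mathbb T}$.*

**Step 2: estimates on $\mathbb T$.** Put $\eta=3^{-d}a^2/p$. This is an inverse power of $p$, so Lemma 1 gives $1-q_*\le\eta$ for $p\ge p_0$. This is the only place where large $p$ is used.

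Call $x$ *regular* if all $M_k$ with $k\in x^{[1]}$ are within $\eta$ of one value in $\{0,\pm q_*\}$. If that value is $q_*$, then $x$ is not dirty, because its number of minus spins is at most $\frac12\sum_{k\in x^{[1]}}(1-M_k)$. If the value is $0$ or $-q_*$, the value of $M$ at the center of $x$ shows that $x$ is dirty. By (6) and slow variation, a trial state at $\lambda_{4l}$ has a mean fraction at most $o(1)+C\mathcal D/l^d$ of irregular blocks.

First consider the Gibbs measure at $\lambda_{4l}$. By Lemma 6, (6) and (8), we have $\mathcal N_{\mathbb T}=o(1)$ with probability at least $1/4-o(1)$. Here we use the spin-flip symmetry if $p$ is even. By translation invariance, the event
$$
\mathcal F_j=\{\mathcal N_{\mathbb T}\le a^3,\ \text{and } S_j\text{ has at most }am^{d-1}\text{ dirty blocks}\}
$$
has probability at least $1/5$. The logarithm of the Gibbs probability of any fixed event is $Cl^{d/2}$-Lipschitz in the disorder. Hence $\mathbb E\log\mu_{\mathbb T}(\mathcal F_j)\ge-Cl^{d/2}$.

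Next condition on $\mathcal F=\{a/2\le\mathcal N_{\mathbb T}\le3^d+1\}$. This trial state has cost $\mathcal D=-\mathbb E\log\mu_{\mathbb T}(\mathcal F)$. Suppose $\mathcal D\le\mathcal A$. Since $m$ is large, the irregular blocks are negligible. On $\mathcal F$, more than half of the blocks are not dirty, and a fraction at least $4^{-d}a/2$ are dirty. So $\chi\ge c_0a$ with probability at least $1/2$. Lemma 6 gives $\mathcal D\ge c_0\tau a^{1-1/d}\mathcal A$, and this also holds if $\mathcal D>\mathcal A$.

By (3) and Lemma 7, passing from $\lambda_{4l}$ to $\lambda$ changes these expected logarithms by at most $(Cc_2+o(1))\mathcal A$. Take $c_2$ small. Since $\mathcal A^2/l^d=R^2l^{d-2}$, concentration shows that typically
$$
\mu_{\mathbb T}(\mathcal F_j)\ge e^{-a\mathcal A},\qquad\mu_{\mathbb T}(\mathcal F)\le e^{-c_0\tau a^{1-1/d}\mathcal A}.\tag{15}
$$

Let $\mu_j^+$ be the Gibbs measure inside $S_j$ with plus boundary condition. Let $\mathcal G_j$ be the event that $\mathcal N\le a^3$ inside $S_j$. On $\mathbb T$, let $\mathcal O_j$ be the event that $S_j$ is plus and $\mathcal N\le a^3$ outside it. Given $\mathcal O_j$, the inside has law $\mu_j^+$.

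By (S) and (15), $\mu_{\mathbb T}(\mathcal G_j\cap\mathcal O_j)\ge e^{-C_0a\mathcal A}$. Also $\mathcal O_j\cap\{\mathcal N_B\ge a/2\}\subset\mathcal F$. Therefore, typically,
$$
\mu_j^+(\mathcal G_j)\ge e^{-C_0a\mathcal A},\qquad\frac{\mu_j^+(\mathcal N_B\ge a/2)}{\mu_j^+(\mathcal G_j)}\le e^{(C_0a-c_0\tau a^{1-1/d})\mathcal A}.\tag{16}
$$

**Step 3: the penalized measure.** Fix any configuration outside $S_j$, with $S_j$ plus. Let $V_0$ be the penalty when the inside is also plus. Then $V\ge V_0$ always, and $V\le V_0+a\mathcal A$ on $\mathcal G_j$.

If $\mathcal N_B>2a$, take $j=1$, so that $V\ge V_0+\mathcal A/a$. By (S) with $u=C_0$, and by (16),
$$
\mu^V(\mathcal N_B>2a)\le e^{(C_0-1/a)\mathcal A}\le e^{-\mathcal A}.
$$
The same bound holds for the cubes adjacent to $B$.

If all these $3^d$ cubes have $\mathcal N\le2a$, then some $S_j$ has at most $2\cdot3^dam^{d-1}$ dirty blocks. By (S) and (16), the $\mu^V$-probability that this occurs together with $\mathcal N_B\ge a/2$ is at most
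$$
m\exp\big[(C_0a-c_0\tau a^{1-1/d})\mathcal A\big].
$$
Since $a^{1/d}=c_1\tau$, this is at most $e^{-c\mathcal A}$ for small $c_1$. Adding the probability of atypical disorder proves the lemma. ∎

### D. Proof of Theorem 11

**Upper bound.** This part is a variant of the argument of Ref. [14]. Take a cube $B$ of side $l=\lceil CR/(\beta_c-\beta)\rceil$, so that $q_{\rm PS}(l)\le q_*/4$. Let $\Theta$ be the largest inverse spectral gap in $B$ over all boundary conditions.

Canonical paths that update the spins in lexicographic order [25] give $\Theta\le2l^de^{6\mathcal W}$. Here $\mathcal W$ is the maximum, over $\sigma$ and over the $l$ slices of $B$, of $|\sum_kH_k|$, with $k$ ranging over the sites within distance $R$ of the slice. We have $\mathbb E\mathcal W\le CRl^{d-1}$. So $\Theta\le e^{CRl^{d-1}}$ with probability at least $1-q_*/8$.

Fix the disorder and $i\in B$. Let $f=\sigma_i$, let $f_t$ be its evolution under the semigroup, and let $\Pi$ be the conditional expectation given the spins outside $B$. The autocorrelation $\mathcal C_i(t)=(f,f_t)$ satisfies $\|f_t\|^2=\mathcal C_i(2t)\le\mathcal C_i(t)$. The Dirichlet form of $f_t$ is at most $1/t$. Hence
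$$
\mathcal C_i(t)\le\|\Pi f\|\,\|f_t\|+\|f_t-\Pi f_t\|\le\tfrac12\|\Pi f\|^2+\tfrac12\mathcal C_i(t)+\sqrt{\Theta/t}.
$$
Averaging over $i$ and the disorder gives $\mathcal C(t)\le q_*/2$ at $t=e^{CRl^{d-1}}$.

**Lower bound.** Work on the torus of Lemma 10, with Gibbs measure $\mu$. Draw $\sigma$ from $\mu$. Then draw a second configuration $y$ from
$$
\pi(y\mid\sigma)\propto\mu(y)\,e^{-V(\sigma y)} .
$$
By (N1), the product $\sigma y$ has the law $\mathbb E\mu^V$. By Lemma 10, the mean fraction of sites with $y_i\ne\sigma_i$ is at most $2a$.

We show that conditioning on $y$ hardly changes the heat-bath rule. Fix $i$ and the spins $\sigma_j$, $j\ne i$. Let $b_\pm$ be the heat-bath probabilities at $i$, and let $\pi_\pm$ be the laws of $y$ for $\sigma_i=\pm1$. By Bayes' rule, conditioning on $y$ changes $b_+$ by $b_+b_-\|\pi_+-\pi_-\|_1$ in mean absolute value.

Let $\mathcal U$ be the set of $y$ for which $V(\sigma y)$ depends on $\sigma_i$. Outside $\mathcal U$, the laws $\pi_+$ and $\pi_-$ are proportional. Hence $\|\pi_+-\pi_-\|_1\le2\pi_+(\mathcal U)+2\pi_-(\mathcal U)$. On $\mathcal U$, the cube containing $i$ has $\mathcal N_B(\sigma y)\ge a-m^{-d}\ge a/2$. By Lemma 10, the mean change of the rule is at most $2\mathbb P(y\in\mathcal U)\le2\varepsilon$.

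Now run two processes from $\sigma$, with the same clocks and the same uniform variables. The first is the true dynamics $\sigma(t)$. The second, $\tilde\sigma(t)$, is the heat-bath dynamics for the conditional law of $\sigma$ given $y$. The pair $(\tilde\sigma(t),y)$ is stationary. So, after averaging over $i$,
$$
\mathbb E[\tilde\sigma_i(0)\tilde\sigma_i(t)]\ge1-8a\qquad\text{for all }t .
$$

Call an update a *fault* if the two rules, both applied to $\tilde\sigma$, give different results. By stationarity, faults occur at mean rate at most $2\varepsilon$ per site. A disagreement at $i$ at time $t$ must be joined to a fault by a chronological chain of updates, with steps of length at most $2R$.

Let $t\ge1$ and $r=\lceil10(5R)^dt\rceil$. A chain of $r$ updates ending at $i$ exists with probability at most $((5R)^dt)^r/r!\le e^{-r}$. Thus
$$
\mathbb P(\sigma_i(t)\ne\tilde\sigma_i(t))\le e^{-r}+2\varepsilon t\,(5Rr)^d .
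$$
At $t=\varepsilon^{-1/(2d+2)}$ this is $o(1)$, uniformly in the size of the torus. Hence $\mathcal C(t)\ge1-8a-o(1)>q_*/2$. Since $l$ is of order $R/(\beta_c-\beta)$, this is the stated bound. ∎

## VI. Conclusions

On the Nishimori line, for $p\ge3$ and $d\ge3$, the discontinuous mean-field transition of the Gaussian Kac $p$-spin model survives at large finite range. The point-to-set length diverges with exponent $1$, as droplet theory predicts [7], and not with exponent $2/d$. For large $p$, the relaxation time has an essential singularity at the same temperature. In three dimensions it grows at least as fast as the Vogel–Fulcher law. The dimension enters through the sum in Lemma 4, which diverges for $d\le2$. This agrees with the rounding of first-order transitions in low dimensions [26].

The exponents $d-2$ and $d-1$ in Theorem 11 do not match. The larger one is the barrier for a typical critical droplet. The smaller one comes from the probability that the disorder removes this barrier, and rare regions of that kind may control the relaxation of the infinite system. A matching upper bound would require control of the motion of fronts.

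Three other questions remain open here. The lower bound on the time is proved only for large $p$, where the ordered phase is almost frozen. Below $\beta_c$ we prove that the order parameter is small, but not that it vanishes. Finally, Lemmas 2 and 5 rely on the Nishimori line, so our results do not decide whether the model with symmetric couplings has a glass transition.
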